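# Comparison and Identification of Incomplete Preferences via Utility Indifference Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

Rudloff and Ulus attach set-valued certainty equivalents and indifference prices to an incomplete preference given by finitely many priors and finitely many, possibly multivariate, utility functions. We ask how much of the preference these objects retain. Certainty equivalents do not determine it. We prove that, under Inada-type conditions, the price bounds at one initial endowment, observed across finite markets, do. We also find exactly when the buy prices of one decision maker are contained in those of another in every market: each weighted utility of the second must have the form $nf(\cdot/n)$, where $n\ge1$ and $f$ is a weighted utility of the first. Both results hold for single-period markets and, separately, for conical market models. They imply that no single utility function, however risk averse, bids below an incomplete preference in all markets, and that every committee with an incomplete preference rejects some trade which each of its members would accept.

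**Keywords:** incomplete preferences, indifference price bounds, identification, comparative risk aversion, transaction costs.

**JEL Classification:** D81, G11, G13

## 1 Introduction

A certainty equivalent values a payoff in isolation, whereas an indifference price values it for someone who can also trade. For a single univariate utility function, the first notion is well understood. Certainty equivalents determine the preference, and by Pratt's theorem [12] those of one agent are always below those of another exactly when the first agent is more risk averse.

Rudloff and Ulus [15] extended both notions to incomplete preferences with several priors and several utility functions, such as the unanimity ranking of a committee. The two extensions look alike, each being the boundary of an upper or a lower set. We ask whether they carry the same information. Can the preference be recovered from its price bounds? And when does one preference quote wider bounds than another in every market?

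For certainty equivalents, recovery fails. A member whose risk aversion lies between those of two colleagues has no effect on them, a redundancy familiar from cautious expected utility [3]. The uniqueness theorem of Dubra, Maccheroni and Ok [5] starts from the ranking of all pairs of lotteries, and Karni and Vierø [8] design mechanisms that elicit degrees of incompleteness. Dybvig and Polemarchakis [6] recover a single utility function from asset demands. In our problem neither rankings of given lotteries nor portfolios are observed. One sees only whether a claim is accepted after optimal hedging.

On the comparison question, exponential indifference prices are known to be monotone in the risk aversion parameter, see Becherer [2]. It is also known that Pratt's order need not survive a background risk [9, 14]. The closest rigidity result we know is due to Kramkov and Sîrbu [10, Theorem 7]: on the half-line, only power utilities have marginal prices that are locally independent of wealth in every model. Siorpaes [16] fixes the market and the utility, and obtains all arbitrage-free prices as marginal prices by varying the endowment. We instead fix the endowment and construct one market that acts in a prescribed way on a whole compact family of utilities.

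Our main tool says that the implications among buying decisions are as few as they could be. If a utility $f$ accepts a claim, so does $nf(\cdot/n)$ for $n\ge1$. Apart from this, any compact family of utilities can be made to accept a claim that any other compact family rejects (Theorem 4.2). From this we derive an exact counterpart of Pratt's theorem for indifference prices (Theorem 4.4), which to our knowledge is new even for complete preferences and one currency. We then show that the price bounds determine the preference (Theorem 4.6).

Section 2 fixes the setting, and Section 3 treats certainty equivalents. Section 4 contains the main results, and Section 5 gives special cases and examples. The longer proofs are in the Appendix.

## 2 Preliminaries

We write $\mathbb R^d_{++}$ for the interior of $\mathbb R^d_+$, $e_i$ for the unit vectors, and $\mathcal C(\mathcal K)$ for the continuous real functions on a compact space $\mathcal K$, with the uniform norm.

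### 2.1 Utility Representations

Fix a finite set $S$ of states on which the priors are defined, and a state $s_0\in S$. In the manner of Anscombe and Aumann [1], markets may also depend on objective randomization. An *extension* of $S$ is a finite set $\Omega$ with a map $\sigma:\Omega\to S$ and weights $\pi(\omega)>0$ that sum to one on each $\sigma^{-1}(s)$. We call $\sigma(\omega)$ the *type* of $\omega$. A prior $Q$ on $S$ gives $\omega$ the probability $Q(\sigma(\omega))\pi(\omega)$. If $S$ is a singleton, an extension is any finite probability space.

The initial endowment is fixed throughout. Translating the utility functions, we take it to be $0$.

**Definition 2.1.** A continuous concave function $u:\mathbb R^d\to[-\infty,\infty)$ is *regular* if $u(0)$ is finite, $u$ is strictly concave and continuously differentiable on its open domain $\{u>-\infty\}$, and
$$\lim_{t\to\infty}\frac{u(tx)}t=\begin{cases}0,&x\in\mathbb R^d_+,\\-\infty,&x\notin\mathbb R^d_+.\end{cases}\tag{1}$$

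For $d=1$, (1) expresses the Inada conditions. Examples are $1-e^{-\gamma x}$, $\log(1+x)$ and $-(1+x)^{-\gamma}$ with $\gamma>0$. A regular $u$ is strictly increasing in each variable, and $u(x)-a\cdot x$ has compact superlevel sets for every $a\in\mathbb R^d_{++}$. Hence $\nabla u$ is a bijection from the domain onto $\mathbb R^d_{++}$.

**Assumption 2.2.** Every preference is given, on all extensions of $S$, by
$$Y\succsim Z\iff \mathbb E_Qu(Y)\ge\mathbb E_Qu(Z)\quad\text{for all }u\in\mathcal U,\ Q\in\mathcal Q,$$
where $\mathcal Q$ is a finite set of priors with full support and $\mathcal U$ is a finite set of regular functions with a common domain. Different preferences may have different domains.

**Definition 2.3.** A *criterion* is a family $f=(f_s)_{s\in S}$ of regular functions with a common domain $\operatorname{dom}f$, normalized by $f_s(0)=0$ and $\partial_1f_{s_0}(0)=1$. Its *rescalings* are the criteria
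$$f^{[n]}_s(x)=nf_s(x/n),\qquad n>0.$$
A rescaling with $n\ge1$ is a *pool* of $f$.

For integer $n$, the pool is a syndicate [17] of $n$ copies of $f$ that share all payoffs equally. We put
$$U_f(X)=\sum_\omega\pi(\omega)f_{\sigma(\omega)}(X(\omega)),\qquad I_{f,s}=(\nabla f_s)^{-1}.$$

Each pair $(Q,u)\in\mathcal Q\times\mathcal U$ defines a criterion proportional to $\big(Q(s)(u-u(0))\big)_s$. We call these criteria the *members* of $\succsim$ and denote their convex hull by $\Sigma(\succsim)$. Then $Y\succsim Z$ holds if and only if $U_f(Y)\ge U_f(Z)$ for all $f\in\Sigma(\succsim)$. In particular, an incomplete preference has $\dim\Sigma(\succsim)\ge1$.

Criteria carry the metrizable topology of locally uniform convergence of the functions $\exp f_s$. If $f^k\to f$, then $f^k_s$ and $\nabla f^k_s$ converge locally uniformly on $\operatorname{dom}f$, see [13, Theorem 25.7]. The polytope $\Sigma(\succsim)$ is compact and inherits its usual topology.

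### 2.2 Market Models and Set-Valued Prices

A *market* is an extension together with a polyhedral cone $A\subseteq(\mathbb R^d)^\Omega$ of positions attainable at zero cost. We require the absence of arbitrage, $A\cap(\mathbb R^d_+)^\Omega=\{0\}$, and consider two classes.

* *Single-period markets*, $d\ge1$. Here $A=L-(\mathbb R^d_+)^\Omega$, where $L$ is the linear span of the gains of the traded assets. For $d=1$ this is the model of [15, Section 6.1].
* *Conical markets*, $d\ge2$. Here $A=-\sum_{t=0}^TL^0(\mathcal F_t,K_t)$ for a filtration and an adapted process of solvency cones, as in [15, Section 6.2].

Our conical markets use only two kinds of cones. The half-space $\{x:a\cdot x\ge0\}$ describes frictionless trade at prices $a\in\mathbb R^d_{++}$. The bid-ask cone $K^R$, $R>1$, is generated by the vectors $e_i$ and $Re_i-e_j$.

Let $U$ be the vector of the $q=|\mathcal Q||\mathcal U|$ expected utilities. For a claim $C$, the lower image $V(x,C)$ is the closure of the set of points of $\mathbb R^q$ lying below $U(x+X+C)$ for some $X\in A$. The buy and sell prices of [15] are
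$$P^b_\succsim(C)=\{p\in\mathbb R^d: V(-p,C)\supseteq V(0,0)\},\qquad P^s_\succsim(C)=-P^b_\succsim(-C),$$
and the *indifference price bounds* are their boundaries. The closed lower set $P^b_\succsim(C)$ is neither empty nor $\mathbb R^d$, so it equals its boundary minus $\mathbb R^d_+$. The bounds and the map $P^b_\succsim$ therefore carry the same information.

For a criterion $f$, define its value and its *surplus* by
$$J_f(C)=\sup_{X\in A}U_f(X+C),\qquad \Delta_C(f)=J_f(C)-J_f(0).$$
By (1) and the absence of arbitrage, $U_f$ has compact superlevel sets on $C+A$. Thus, if $J_f(C)>-\infty$, there is a unique optimal terminal position $W_f(C)\in C+A$.

We use the following form of [15, Remark 4.4].

**Lemma 2.4.** *We have $p\in P^b_\succsim(C)$ if and only if $\Delta_{C-p}(f)\ge0$ for all $f\in\Sigma(\succsim)$.*

*Proof.* Lower images are closed convex lower sets. Their inclusion is therefore decided by their support functions at $w\in\mathbb R^q_+\setminus\{0\}$. Up to positive affine transformations, the functionals $w\cdot U$ are exactly the $U_f$ with $f\in\Sigma(\succsim)$. ∎

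## 3 What Certainty Equivalents Reveal

Let $d=1$ and let $S$ be a singleton. The strong and weak certainty equivalents of $Z$ are then the minimum and maximum of $u^{-1}(\mathbb Eu(Z))$ over $u\in\mathcal U$, see [15, Remark 3.6]. For a finite set $\Gamma\subset(0,\infty)$, let $\succsim_\Gamma$ have the members $u_\gamma(x)=(1-e^{-\gamma x})/\gamma$, $\gamma\in\Gamma$.

**Proposition 3.1.** *The certainty equivalents of $\succsim_\Gamma$ depend only on $\min\Gamma$ and $\max\Gamma$, but different sets $\Gamma$ give different preferences.*

*Proof.* The first assertion holds because $-\gamma^{-1}\log\mathbb Ee^{-\gamma Z}$ is nonincreasing in $\gamma$. Let $\gamma\notin\Gamma$. By linear independence, some finitely supported signed measure annihilates the constants and all $u_\beta$ with $\beta\in\Gamma$, but not $u_\gamma$. Its normalized positive and negative parts are lotteries that are indifferent under $\succsim_\Gamma$, but not under any preference with the member $u_\gamma$. ∎

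**Remark 3.2.** Certainty equivalents thus have three features. They do not determine the preference. A single utility function can be at least as cautious as a whole committee. And they can be computed member by member. Indifference prices have none of these features, as we now show.

## 4 What Indifference Prices Reveal

We start with a consequence of the familiar concavity of prices in the traded quantity.

**Proposition 4.1.** *If $h$ is a pool of $f$, then $\Delta_C(h)\ge\Delta_C(f)$ for every market and claim.*

*Proof.* Since $A$ is a cone, $J_{f^{[n]}}(C)=nJ_f(C/n)$. For $n\ge1$, concavity gives $nJ_f(C/n)\ge J_f(C)+(n-1)J_f(0)$. Subtract $nJ_f(0)$. ∎

The next theorem says that this is the only obstruction to separating buyers from non-buyers. It is proved in the Appendix.

**Theorem 4.2 (Separation).** *Let $\mathcal B$ and $\mathcal R$ be nonempty compact sets of criteria such that no element of $\mathcal R$ is a pool of an element of $\mathcal B$.*

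1. *There are a single-period market and a claim $C$ with $\Delta_C>0$ on $\mathcal B$ and $\Delta_C<0$ on $\mathcal R$.*
2. *If $d\ge2$ and $\mathcal R$ is a singleton, there are also a conical market and a claim with this property.*

The first part rests on a description of all possible *marginal surpluses*
$$\dot\Delta_C(f)=\sum_\omega\pi(\omega)\,\nabla f_{\sigma(\omega)}\big(W_f(0)(\omega)\big)\cdot C(\omega).$$
Call a function on a set of criteria *scale invariant* if it agrees at any two criteria that are rescalings of each other. The following result is also proved in the Appendix.

**Proposition 4.3.** *Let $\mathcal K$ be a compact set of criteria. The closure in $\mathcal C(\mathcal K)$ of the marginal surpluses of single-period markets is the space of all continuous scale invariant functions.*

For the rest of this section, $\mathfrak M$ is either the class of single-period markets or, if $d\ge2$, the class of conical markets.

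**Theorem 4.4 (Comparison).** *The following are equivalent.*

1. *$P^b_\succsim(C)\subseteq P^b_{\succsim'}(C)$ for every market in $\mathfrak M$ and every claim $C$.*
2. *Every element of $\Sigma(\succsim')$ is a pool of an element of $\Sigma(\succsim)$.*

*Proof.* Statement 2 implies statement 1 by Lemma 2.4 and Proposition 4.1. If statement 2 fails for some $v\in\Sigma(\succsim')$, apply Theorem 4.2 with $\mathcal B=\Sigma(\succsim)$ and $\mathcal R=\{v\}$. By Lemma 2.4, the resulting claim satisfies $0\in P^b_\succsim(C)\setminus P^b_{\succsim'}(C)$. ∎

The factor $n$ in statement 2 may vary from one criterion to another, and a polytope $\Sigma(\succsim)$ may contain several rescalings of one criterion. To obtain identification we need to know that such coincidences are rare. This is proved in the Appendix.

**Lemma 4.5.** *Let $\Sigma=\Sigma(\succsim)$, $\Sigma'=\Sigma(\succsim')$ and $\Sigma^{[n]}=\{f^{[n]}:f\in\Sigma\}$.*

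1. *There are at most countably many $n$ with $\Sigma^{[n]}\cap\Sigma'\ne\emptyset$.*
2. *The set $\Sigma^\circ=\{f\in\Sigma: f^{[n]}\notin\Sigma\text{ for all }n\ne1\}$ is dense in $\Sigma$.*

**Theorem 4.6 (Identification).** *If $\succsim$ and $\succsim'$ have the same indifference price bounds for every market in $\mathfrak M$ and every claim, then $\Sigma(\succsim)=\Sigma(\succsim')$. In particular, the two preferences coincide.*

*Proof.* Let $f\in\Sigma^\circ$. Applying Theorem 4.4 in both directions gives $g\in\Sigma'$, $h\in\Sigma$ and $n,n'\ge1$ with $f=g^{[n]}$ and $g=h^{[n']}$. Then $f^{[1/(nn')]}=h\in\Sigma$, so $nn'=1$. Hence $n=1$ and $f=g\in\Sigma'$. Since $\Sigma'$ is compact and $\Sigma^\circ$ is dense, $\Sigma\subseteq\Sigma'$. The reverse inclusion follows by symmetry. ∎

**Corollary 4.7.**

1. *If $P^b_\succsim(C)\subseteq P^b_{\succsim'}(C)$ for every market in $\mathfrak M$ and every claim, then $\dim\Sigma(\succsim)\ge\dim\Sigma(\succsim')$. In particular, given an incomplete preference and a single criterion, the criterion accepts some trade that the incomplete preference rejects.*
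2. *If $\mathcal B$ is a nonempty closed proper subset of $\Sigma(\succsim)$, there are a market in $\mathfrak M$ and a claim with $\Delta_C>0$ on $\mathcal B$ and $0\notin P^b_\succsim(C)$. In particular, every incomplete preference rejects some trade that each of its members strictly wants.*

*Proof.* 1. By Theorem 4.4 and Lemma 4.5, $\Sigma'$ is a countable union of convex sets $\Sigma'\cap\Sigma^{[n]}$. One of them has dimension $\dim\Sigma'$, and $\dim\Sigma^{[n]}=\dim\Sigma$.

2. Choose $v\in\Sigma^\circ\setminus\mathcal B$ and apply Theorem 4.2 with $\mathcal R=\{v\}$. ∎

**Remark 4.8.** In [15, Section 5.2.1], a superset of $P^b_\succsim(C)$ is computed from finitely many weight vectors. By Corollary 4.7, if the preference is incomplete, no finite set of weights chosen in advance makes this superset exact in all markets.

## 5 Special Cases and Examples

In this section $d=1$ and $S$ is a singleton.

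### 5.1 Complete Preferences

Let $u$ and $v$ be regular. By Theorem 4.4, the classical buy price of $u$ never exceeds that of $v$ if and only if
$$v(x)=\alpha\,u(x/n)+\beta\qquad\text{for some }\alpha>0,\ \beta\in\mathbb R,\ n\ge1.$$
The monotonicity of exponential prices in risk aversion is the case $u_\gamma^{[n]}=u_{\gamma/n}$. It does not extend to constant relative risk aversion. The functions $\log(1+x)$ and $x/(1+x)$ are ordered in Pratt's sense but are not rescalings of each other, so each outbids the other in some market.

The marginal price of Davis [4] is $\dot\Delta_C/\dot\Delta_1$. Multiply all probabilities by $\varepsilon$ and the claim by $1/\varepsilon$, and put the remaining mass on a state where all gains and payoffs vanish. Then $\dot\Delta_C$ is unchanged, while $\dot\Delta_1\to1$ uniformly on compact sets of criteria as $\varepsilon\to0$. By Proposition 4.3, *every* continuous scale invariant function on such a set is a uniform limit of the Davis prices of single claims.

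### 5.2 Committees

**Example 5.1.** The inclusion $P^b_{\succsim_\Gamma}\subseteq P^b_{\succsim_{\Gamma'}}$ holds in all single-period markets if and only if $n\Gamma'\subseteq\Gamma$ for some $n\ge1$. Sufficiency is immediate from Theorem 4.4. For necessity, apply that theorem to a combination of the $u_\gamma$, $\gamma\in\Gamma'$, with positive weights, and use the linear independence of exponentials.

Thus adding the member $u_2$ to the committee $\{1,3\}$ changes its price bounds. This happens although the certainty equivalents and the indifference prices of $u_2$ always lie between those of the other two members.

**Example 5.2.** We illustrate Corollary 4.7 for $\Gamma=\{1,2\}$. Take three states with probabilities $(1,32,256)/289$, one asset with gain $(-1,0,1)$, and
$$C=\left(-\log\tfrac65,\ \log\tfrac{10}7,\ -\log\tfrac65\right).$$
Put $G_\gamma(t)=t^\gamma+256t^{-\gamma}$. With $\log t$ shares, the loss $289\,\mathbb Ee^{-\gamma W}$ of the terminal position $W$ equals $G_\gamma(t)+32$ without the claim. With the claim it equals $(6/5)^\gamma G_\gamma(t)+32(7/10)^\gamma$.

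Since $\min G_\gamma=32$, the claim lowers the minimal loss from $64$ to $60.8$ for $\gamma=1$, and to $61.76$ for $\gamma=2$. Both members therefore want it at price zero.

Without the claim, the compromise $t=6$ gives the losses $80\frac23$ and $75\frac19$. With the claim, the first loss is at least $80.8$ when $t\le6$, and the second is at least $77.76$ when $t\ge6$. Hence $0\notin P^b_{\succsim_\Gamma}(C)$.

**Example 5.3.** Theorem 4.6 needs some regularity. Let $\tilde u_c(x)=x-c\min(x,0)^2$, which is not regular. The preference given by $\{\tilde u_1\}$ is complete. The one given by $\{\tilde u_1,\tilde u_{1/2}\}$ is not, since it cannot compare $0$ with an even bet on $-1$ and $7/4$. Yet $\tilde u_c=\tilde u_1^{[1/c]}$, so the proofs of Lemma 2.4 and Proposition 4.1 show that the two preferences have the same price bounds in every single-period market.

**Remark 5.4.** Assumption 2.2 excludes the component-wise utilities of [15, Section 6.2.2], as well as committees whose members have different domains. We make no claim about these cases. Our markets are finite, but we do not bound their size.

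## A Appendix: Proofs for Section 4

### A.1 Auxiliary Results

Fix a compact set $\mathcal K$ of criteria and one of the two classes of markets. We repeatedly use the following fact.

**(S)** *Let $\Phi_k$ and $\Phi$ be concave functions on a Euclidean space, and let $F$ be closed and convex. Suppose that $\Phi$ has a unique maximizer $x$ on $F$, that $\Phi$ is finite near $x$, and that $\Phi_k\to\Phi$ uniformly near $x$. Then maximizers of $\Phi_k$ on $F$ exist for large $k$ and converge to $x$.*

Indeed, on the intersection of $F$ with a small sphere around $x$ we eventually have $\Phi_k<\Phi_k(x)$, and concavity extends this inequality beyond the sphere.

By (S), $I_{f,s}(a)$ is continuous in $(f,a)$. Likewise, $W_f(C)$ and $J_f(C)$ are continuous in $(f,C)$ wherever $J_f(C)$ is finite. In the limits below we apply (S) along arbitrary convergent sequences of criteria, so these limits are uniform on $\mathcal K$.

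A *relaxed market* may have arbitrary positive weights and need not contain all types. In the conical case it may also have *closed* nodes, where $K_t=\mathbb R^d_+$. Let $\mathcal D\subseteq\mathcal C(\mathcal K)$ be the set of those surpluses of relaxed markets that are finite on $\mathcal K$. Let $\mathcal L$ be the closure of the set of marginal surpluses of relaxed markets.

**Lemma A.1.** *The set $\mathcal D$ is a convex cone, and each of its elements is a positive multiple of the surplus of a claim in a market of the given class. The set $\mathcal L$ is a linear subspace contained in $\operatorname{cl}\mathcal D$.*

*Proof.* Two relaxed markets can be joined by taking the disjoint union of their states and the product of their cones $A$. In the conical case, start with a closed date, then reveal the component, and pad the shorter horizon with closed dates. Surpluses and marginal surpluses add under this operation, and both scale with the weights. As $\dot\Delta_{-C}=-\dot\Delta_C$, it follows that $\mathcal D$ is a convex cone and $\mathcal L$ is a subspace. To obtain an extension of $S$, scale the weights down and join one-state markets with zero claim.

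Let $W$ be $W_f(0)$ or $W_f(C)$, and put $Y(\omega)=\pi(\omega)\nabla f_{\sigma(\omega)}(W(\omega))$. Optimality is equivalent to
$$\sum_\omega Y(\omega)\cdot X(\omega)\le0\quad\text{for all }X\in A,\ \text{with equality at the optimal }X.\tag{2}$$
The dual cone of $K^R$ is $\{a\ge0:a_j\le Ra_i\text{ for all }i,j\}$. By compactness, for large $R$ it contains all these vectors $Y(\omega)$, for all $f\in\mathcal K$. Replacing every closed node by $K^R$ then preserves (2). The optimizers are unchanged, and no arbitrage arises because $Y$ is strictly positive.

Finally, for $W=W_f(0)$, concavity and (2) give
$$\frac{U_f(W+\varepsilon C)-U_f(W)}\varepsilon\le\frac{\Delta_{\varepsilon C}(f)}\varepsilon\le\dot\Delta_C(f).$$
As $\varepsilon\downarrow0$, the left side converges to the right side uniformly on $\mathcal K$. ∎

For every state $\omega$ of a relaxed market, $\mathcal L$ contains the marginal utility $f\mapsto\partial_1f_{\sigma(\omega)}(W_f(0)(\omega))$. A single state of type $s_0$ without trading shows that
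$$1\in\mathcal L\qquad\text{and}\qquad\delta\in\mathcal D,\quad\text{where }\delta(f)=f_{s_0}(e_1).$$
By strict concavity, $\delta(f^{[n]})$ is strictly increasing in $n$.

The next lemma produces products of functions inside $\mathcal L$. Its device of smoothing and then differentiating in a parameter is adapted from the universal approximation theorem of Leshno, Lin, Pinkus and Schocken [11].

**Lemma A.2.** *Let $g:\mathcal K\times[0,\infty)\to(0,\infty)$ be continuous, with $g(f,t)$ decreasing to $0$ as $t\to\infty$. Let $\mathcal T\subseteq\mathcal C(\mathcal K)$ be closed under positive linear combinations and contain a strictly positive function $\tau$. Suppose that $f\mapsto g(f,\theta(f))$ belongs to $\mathcal L$ for every strictly positive $\theta\in\mathcal T$. Then $g(\cdot,0)\psi\in\mathcal L$ for every polynomial $\psi$ in the functions $\theta/\tau$, $\theta\in\mathcal T$.*

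*Proof.* Let $\mu$ be a finite signed measure annihilating $\mathcal L$. Fix $\theta\in\mathcal T$ and $\chi\in C_c^\infty(0,\infty)$, and put $\eta=\theta/\tau$. For small $\varepsilon\ge0$ and $t\in\operatorname{supp}\chi$, the function $t\tau+\varepsilon\theta\in\mathcal T$ is strictly positive. Therefore
$$0=\iint\chi(t)\,g\big(f,\tau(f)(t+\varepsilon\eta(f))\big)\,d\mu\,dt=\iint\chi\big(t-\varepsilon\eta(f)\big)\,g\big(f,\tau(f)t\big)\,d\mu\,dt.$$
Differentiating $k\ge0$ times from the right at $\varepsilon=0$ gives $\int\chi^{(k)}M_k\,dt=0$, where
$$M_k(t)=\int g\big(f,\tau(f)t\big)\,\eta(f)^k\,d\mu(f).$$
As $\chi$ is arbitrary, $M_k$ is a polynomial on $(0,\infty)$. It tends to zero at infinity by dominated convergence, so it vanishes. Letting $t\downarrow0$ gives $\int g(\cdot,0)\eta^k\,d\mu=0$.

Now take $\theta=\sum_ic_i\theta_i$ with $c_i>0$ and compare coefficients in $c$. This shows that $\mu$ annihilates $g(\cdot,0)\psi$ for every monomial $\psi$. The Hahn–Banach theorem completes the proof. ∎

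### A.2 Single-Period Markets

*Proof of Proposition 4.3.* Marginal surpluses are scale invariant because $W_{f^{[n]}}(0)=nW_f(0)$. Relaxed markets give no additional marginal surpluses, since a rescaling of the weights can be offset in the claim. It remains to show that $\mathcal L$ contains every continuous scale invariant function.

Put $g(f,t)=\partial_1f_{s_0}(te_1)$. This function equals $1$ at $t=0$ and decreases to $0$ by (1). Let $\mathcal T$ consist of all functions
$$\theta(f)=\sum_{j=1}^kc_j\cdot I_{f,s_j}(a_j),\qquad s_j\in S,\ a_j\in\mathbb R^d_{++},\ c_j\in\mathbb R^d.$$
For a fixed $a\in\mathbb R^d_{++}$, the function $\tau(f)=a\cdot\big(I_{f,s_0}(a)-I_{f,s_0}(2a)\big)$ lies in $\mathcal T$. It is strictly positive by strict concavity.

Let $\theta\in\mathcal T$ be strictly positive. We build a market in which a heavy state finances the portfolio and a light state records it. Take states $\omega_j$ of type $s_j$ and weight $1$, and states $\omega_0,\omega_*$ of type $s_0$ with weights $N$ and $1/N$. Let $L$ consist of the positions
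$$X(\omega_j)=x_j,\qquad X(\omega_0)=-\frac1N\Big(\sum_ja_j\cdot x_j\Big)e_1,\qquad X(\omega_*)=\Big(\sum_jc_j\cdot x_j\Big)e_1,$$
with $x_1,\dots,x_k\in\mathbb R^d$. If $X\ge0$, then all $x_j$ vanish, so there is no arbitrage.

As $N\to\infty$, $U_f(X)$ converges to $\sum_j\big(f_{s_j}(x_j)-a_j\cdot x_j\big)$ uniformly near the unique maximizer $x_j=I_{f,s_j}(a_j)$ of this limit. By (S), the marginal utility at $\omega_*$ converges to $g(f,\theta(f))$, uniformly on $\mathcal K$. Hence Lemma A.2 applies, and $\mathcal L$ contains the closed unital algebra generated by the functions $\theta/\tau$.

Suppose that all these functions agree at $f$ and $h$. Then $I_{h,s}=nI_{f,s}$ for all $s$, where $n=\tau(h)/\tau(f)$, and so $h=f^{[n]}$. By the Stone–Weierstrass theorem, the algebra contains every continuous scale invariant function. ∎

*Proof of Theorem 4.2, part 1.* Let $\mathcal K=\mathcal B\cup\mathcal R$. With $\tau$ as above we have $\tau(f^{[n]})=n\tau(f)$. The map $f\mapsto\hat f=f^{[1/\tau(f)]}$ is therefore continuous, and $\hat f=\hat h$ exactly when $h$ is a rescaling of $f$.

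If $f\in\mathcal B$, $h\in\mathcal R$ and $\hat f=\hat h$, then $h=f^{[n]}$ with $n<1$, so $\delta(h)<\delta(f)$. By compactness there are $c,\varepsilon>0$ such that
$$\delta(f)-\delta(h)+c\operatorname{dist}(\hat f,\hat h)\ge2\varepsilon\qquad\text{for all }f\in\mathcal B,\ h\in\mathcal R.$$
The function
$$\psi(h)=\min_{f\in\mathcal B}\big[\delta(f)+c\operatorname{dist}(\hat f,\hat h)\big]-\varepsilon$$
is continuous and scale invariant, so it belongs to $\mathcal L$. Hence $\delta-\psi\in\operatorname{cl}\mathcal D$. This difference is at least $\varepsilon$ on $\mathcal B$ and at most $-\varepsilon$ on $\mathcal R$. Lemma A.1 gives the required market and claim. ∎

### A.3 Conical Markets

Only the $d\ge2$ currencies can now be traded, so the preceding construction has to be spread over time. For $a\in\mathbb R^d_{++}$ put
$$\iota_{f,s}(a,t)=a\cdot I_{f,s}(e^ta).$$
The set $a\cdot\operatorname{dom}f$ is an open interval, unbounded above. For each $w$ in it, $f_s$ attains its maximum over $\{x:a\cdot x\le w\}$ at a point where the constraint binds and the gradient is a positive multiple of $a$. Hence $\iota_{f,s}(a,\cdot)$ is a decreasing homeomorphism from $\mathbb R$ onto this interval.

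Let $\xi_{f,s}(a)$ be the maximizer for $w=0$, and let $\phi_f(a,w)$ be the maximal value for $s=s_0$. The derivative $\phi_f'(a,w)$ in $w$ is the multiplier $y$ determined by $a\cdot I_{f,s_0}(ya)=w$. It is continuous in $(f,a,w)$ and decreases to zero as $w\to\infty$.

Call a map $x:\mathcal K\to\mathbb R^d$ a *starting position* if either $x=0$, or $x(f)=\xi_{f,s}(b)$ for fixed $s\in S$ and $b\in\mathbb R^d_{++}$. Given a starting position $x$ and $z\in\mathbb R^d_{++}$, put
$$y(f)=\phi_f'\big(z,z\cdot x(f)\big).$$
Let $\mathcal T$ consist of the functions
$$\theta(f)=\sum_{j=1}^k\pi_j\,a_j\cdot\big(I_{f,s_j}(y(f)a_j)-x(f)\big),\tag{3}$$
where $s_j\in S$, $\pi_j>0$, $a_j\in\mathbb R^d_{++}$, and $\sum_j\pi_ja_j$ is a multiple of $z$. The choice $k=1$, $s_1=s_0$, $\pi_1=2$, $a_1=z/2$ gives a strictly positive $\tau\in\mathcal T$.

**Lemma A.3.** *For the class of conical markets, $y\psi\in\mathcal L$ for every polynomial $\psi$ in the functions $\theta/\tau$, $\theta\in\mathcal T$.*

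*Proof.* We first show that, for every state $\omega$ of a relaxed conical market,
$$f\mapsto\partial_1f_{\sigma(\omega)}\big(W_f(x(f))(\omega)\big)\quad\text{belongs to }\mathcal L.\tag{4}$$
Only the case $x(f)=\xi_{f,s}(b)$ needs proof. Add an initial date with frictionless prices $b$. After this date, either the given market starts or a closed terminal state of type $s$ and weight $N$ occurs. This creates no arbitrage. The initial portfolio $\zeta$ maximizes $f_s(\zeta)+J_f(\zeta)/N$ subject to $b\cdot\zeta\le0$. By (S) it converges to $x(f)$, uniformly on $\mathcal K$, which gives (4).

We will apply Lemma A.2 with $g(f,t)=\phi'_f(z,z\cdot x(f)+t)$. Write a strictly positive element of $\mathcal T$ as $\lambda\theta$, where $\lambda>0$ and $\theta$ has the form (3) with $\sum_j\pi_ja_j=z$. Put $\bar a_j=\sum_{i\ge j}\pi_ia_i$.

Since $d\ge2$, an arbitrarily small perturbation of the $a_j$ makes each of the pairs $(z,\bar a_1)$ and $(a_j,\bar a_{j+1})$, $j<k$, linearly independent. Formula (3) still defines a strictly positive function $\theta$, and $z_*=(1-\lambda)z+\lambda\bar a_1$ lies in $\mathbb R^d_{++}$, close to $z$. As $\mathcal L$ is closed, it suffices to prove for the perturbed data that
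$$f\mapsto\phi_f'\big(z_*,z_*\cdot x(f)+\lambda\theta(f)\big)\quad\text{belongs to }\mathcal L.\tag{5}$$

Take states $\omega_j$ of type $s_j$ and weight $\pi_j$, and states $\omega_0,\omega_*$ of type $s_0$ with weights $N$ and $1/N$. Put $\Omega_j=\{\omega_j,\dots,\omega_k\}$. Trading is frictionless, with the following information and prices.

* At time $0$ the price vector is $Nz+\bar a_1$.
* At time $1$ one of $\{\omega_0\}$, $\{\omega_*\}$, $\Omega_1$ is revealed, with prices $z$, $z_*$, $\bar a_1$ respectively.
* At time $j+1\le k$, the event $\Omega_j$ splits into $\{\omega_j\}$ and $\Omega_{j+1}$, with prices $a_j$ and $\bar a_{j+1}$.

Once a state has been revealed, its prices stay constant.

The values of a portfolio at two linearly independent price vectors can be prescribed freely. By backward induction, a trader who reaches $\Omega_j$ with portfolio $\zeta$ can therefore attain on $\Omega_j$ exactly those $X$ with
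$$\sum_{i\ge j}\pi_ia_i\cdot X(\omega_i)\le\bar a_j\cdot\zeta.$$
At time $0$ we may assume $(Nz+\bar a_1)\cdot\zeta=0$, and then $w=\bar a_1\cdot\zeta$ is arbitrary. Put $\lambda_N=\lambda-(1-\lambda)/N$. It follows that $X\in A$ if and only if, for some $w\in\mathbb R$,
$$z\cdot X(\omega_0)\le-\frac wN,\qquad\sum_{j=1}^k\pi_ja_j\cdot X(\omega_j)\le w,\qquad z_*\cdot X(\omega_*)\le\lambda_Nw.$$
If $X\ge0$, these inequalities force $w=0$ and $X=0$, so there is no arbitrage.

Start from $x=x(f)$. At the optimum all three constraints bind. The terminal positions $x_j$ in the states $\omega_j$ thus maximize
$$\sum_j\pi_jf_{s_j}(x_j)+N\phi_f\Big(z,z\cdot x-\frac wN\Big)+\frac1N\phi_f\big(z_*,z_*\cdot x+\lambda_Nw\big),\qquad w=\sum_j\pi_ja_j\cdot(x_j-x).$$
After subtracting $N\phi_f(z,z\cdot x)$, this converges to $\sum_j\pi_jf_{s_j}(x_j)-y(f)w$. The limit has the unique maximizer $x_j=I_{f,s_j}(y(f)a_j)$. There $w=\theta(f)>0$, and the convergence is uniform nearby.

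By (S), the optimal $w$ converges to $\theta(f)$, uniformly on $\mathcal K$. The gradient of the utility at $\omega_*$ is $\phi'_f(z_*,z_*\cdot x+\lambda_Nw)\,z_*$. Hence (4) yields (5). ∎

*Proof of Theorem 4.2, part 2.* Let $\mathcal R=\{v\}$ and $\mathcal K=\mathcal B\cup\{v\}$. Note that $v\notin\mathcal B$. Suppose that the assertion fails. By Lemma A.1, $\mathcal D$ then misses the open convex cone of functions that are positive on $\mathcal B$ and negative at $v$.

We separate these cones, as in the diffidence method for lotteries [7]. This gives a measure $\mu\ge0$ on $\mathcal B$ and a number $c\ge0$, not both zero, with $\int\psi\,d\mu\le c\,\psi(v)$ on $\operatorname{cl}\mathcal D$. Since $\pm1\in\mathcal L$, we may normalize so that $c=\mu(\mathcal B)=1$. Thus
$$\int\delta\,d\mu\le\delta(v),\qquad\int\psi\,d\mu=\psi(v)\quad\text{for all }\psi\in\mathcal L.\tag{6}$$
We show that the support $\mathcal S$ of $\mu$ consists of rescalings of $v$.

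*Step 1: a functional equation.* Fix $z$ and a starting position $x$. By Lemma A.3, (6) applies to $y$ and to $y\big(\theta/\tau-\theta(v)/\tau(v)\big)^2$. Put $r(f)=\log\big(y(f)/y(v)\big)$ and $n(f)=\tau(f)/\tau(v)$. We obtain
$$\int e^r\,d\mu=1,\qquad\theta(f)=n(f)\,\theta(v)\quad\text{for all }\theta\in\mathcal T,\ f\in\mathcal S.\tag{7}$$

Fix $f\in\mathcal S$ and set
$$E_s(a)=a\cdot\big[I_{f,s}(y(f)a)-x(f)-nI_{v,s}(y(v)a)+nx(v)\big].$$
By (7), $\sum_j\pi_jE_{s_j}(a_j)=0$ whenever $\sum_j\pi_ja_j$ is a multiple of $z$. Two families with the same vector sum can be completed to a large multiple of $z$ by the same additional term. Hence $\sum_j\pi_jE_{s_j}(a_j)$ depends only on $\sum_j\pi_ja_j$. It follows that $E_s$ is independent of $s$, additive and positively homogeneous, so it is the restriction of a linear function.

Replacing $a$ by $e^ta/y(v)$, we find a vector $m=m(f)\in\mathbb R^d$ such that
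$$\iota_{f,s}(a,t+r)=n\,\iota_{v,s}(a,t)+m\cdot a\qquad\text{for all }s,\ a,\ t.\tag{8}$$
The functions $r$ and $n$ are continuous on $\mathcal S$, and so is $m$ by (8). With $t_1=\log y(v)$, the definition of $y$ also gives
$$\iota_{v,s_0}(z,t_1)=z\cdot x(v),\qquad\iota_{f,s_0}(z,t_1+r)=z\cdot x(f).\tag{9}$$

*Step 2: comparing two such equations.* Fix $z_0\in\mathbb R^d_{++}$, and let $r_0,n_0,m_0$ be the functions obtained from $z=z_0$ and $x=0$. By (8) and (9), $m_0\cdot z_0=0$.

For any pair $(z,x)$, put
$$\rho=r-r_0,\qquad\iota=\iota_{v,s_0}(z,\cdot),\qquad D(f)=\frac{x(f)-m_0(f)}{n_0(f)}-x(v).$$
Equation (8) for $(z_0,0)$ gives $\iota_{f,s_0}(z,t+r)=n_0\,\iota(t+\rho)+m_0\cdot z$. Comparing this with (8) and (9) for $(z,x)$ yields
$$\iota(t+\rho)=\alpha\,\iota(t)+\beta\quad\text{for all }t,\qquad\quad\iota(t_1+\rho)-\iota(t_1)=z\cdot D,\tag{10}$$
where $\alpha>0$ and $\beta$ depend on $f$.

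We claim that there is $\kappa>0$, independent of $f$, such that
$$z\cdot D\ge-\kappa\rho\quad\text{on }\mathcal S.\tag{11}$$
Both sides vanish where $\rho=0$, so consider $f$ with $\rho\ne0$.

Suppose first that $\iota$ maps onto $\mathbb R$. Since $\iota$ is injective, the map $w\mapsto\alpha w+\beta$ has no fixed point, so $\alpha=1$. By monotonicity, $\beta/\rho$ is negative and equals $\lim_{t\to\infty}\iota(t)/t$. This limit does not depend on $f$, and (11) holds with equality.

Otherwise $\underline w=\inf\iota$ is finite. Letting $t\to\infty$ in (10) gives $\underline w=\alpha\underline w+\beta$. The strictly decreasing function $\tilde\iota=\log(\iota-\underline w)$ then satisfies $\tilde\iota(t+\rho)=\tilde\iota(t)+\log\alpha$. As before, $\log\alpha=-\kappa'\rho$ with $\kappa'=-\lim_{t\to\infty}\tilde\iota(t)/t>0$. Therefore
$$z\cdot D=\big(\iota(t_1)-\underline w\big)\big(e^{-\kappa'\rho}-1\big)\ge-\big(\iota(t_1)-\underline w\big)\kappa'\rho,$$
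and (11) follows.

*Step 3: Jensen's inequality.* By (7), $\nu=e^{r_0}\mu$ is a probability measure with support $\mathcal S$, and $\int e^\rho\,d\nu=1$. Hence $\int\rho\,d\nu\le0$, with equality only if $\rho=0$ on $\mathcal S$. Put $\bar D=\int D\,d\nu$. By (10) and (11), $z\cdot\bar D\ge0$, with equality only if $z\cdot D=0$ on $\mathcal S$.

This holds for every $z\in\mathbb R^d_{++}$, and $D$ does not depend on $z$. Thus $\bar D\in\mathbb R^d_+$. If in addition $b\cdot D=0$ on $\mathcal S$ for some $b\in\mathbb R^d_{++}$, then $\bar D=0$, and consequently $D=0$ on $\mathcal S$.

Apply this first to $x=0$ and $b=z_0$, which gives $m_0=0$. Then apply it to $x(f)=\xi_{f,s}(b)$, which gives
$$\xi_{f,s}(b)=n_0\,\xi_{v,s}(b)\qquad\text{for all }f\in\mathcal S,\ s\in S,\ b\in\mathbb R^d_{++}.\tag{12}$$

*Step 4: conclusion.* Fix $f\in\mathcal S$ and $s\in S$, and put
$$B(a)=I_{f,s}(e^{r_0}a)-n_0I_{v,s}(a).$$
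This is a gradient field, because $-I_{f,s}$ is the gradient of $a\mapsto\max_x\big(f_s(x)-a\cdot x\big)$. By (8) and $m_0=0$, we have $a\cdot B(a)=0$. The potential of $B$ is therefore constant along rays, so $B(ta)=B(a)/t$ for $t>0$.

Every ray in $\mathbb R^d_{++}$ contains a point $a$ with $a\cdot I_{v,s}(a)=0$. At this point also $a\cdot I_{f,s}(e^{r_0}a)=0$. Hence $I_{v,s}(a)=\xi_{v,s}(a)$ and $I_{f,s}(e^{r_0}a)=\xi_{f,s}(a)$, and (12) gives $B(a)=0$. So $B$ vanishes identically, that is, $\nabla f_s(n_0\,\cdot)=e^{r_0}\nabla v_s$.

The normalization of criteria now gives $r_0=0$ and $f=v^{[n_0]}$. Since $v$ is not a pool of $f$, we have $n_0>1$. Thus $\delta>\delta(v)$ on $\mathcal S$, which contradicts (6). ∎

### A.4 Rescalings in a Polytope

*Proof of Lemma 4.5.* 1. For a criterion $f$, let $\mu_f$ be the probability measure on $\mathbb R$ with
$$\mu_f\big((t,\infty)\big)=\partial_1f_{s_0}(e^te_1).$$
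The map $f\mapsto\mu_f$ is affine on $\Sigma$ and on $\Sigma'$, and $\mu_{f^{[n]}}$ is the translate of $\mu_f$ by $\log n$. The measures $\mu_f$ with $f\in\Sigma\cup\Sigma'$ span a space of some finite dimension $\ell$.

Suppose that $f_j\in\Sigma$ and $h_j=f_j^{[n_j]}\in\Sigma'$ for $j=1,\dots,k$, where the numbers $\log n_j$ are linearly independent over $\mathbb Q$. The convolutions
$$\mu_{h_1}^{*i_1}*\mu_{f_1}^{*(N-i_1)}*\dots*\mu_{h_k}^{*i_k}*\mu_{f_k}^{*(N-i_k)},\qquad0\le i_1,\dots,i_k\le N,$$
are $(N+1)^k$ distinct translates of one probability measure. They are linearly independent, because the Fourier transform of that measure is nonzero near the origin and distinct characters are linearly independent on every interval.

They also lie in the span of the convolution monomials of degree $kN$ in $\ell$ basis measures. Hence $(N+1)^k\le(kN+1)^\ell$ for all $N$, so $k\le\ell$. The numbers $\log n$ in question therefore lie in a finite-dimensional vector space over $\mathbb Q$, which is countable.

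2. Let $n\ne1$, and suppose that the convex set $\Sigma\cap\Sigma^{[n]}$ is nonempty and has dimension $\dim\Sigma$. Let $E$ be the finite-dimensional span of the functions $\varphi_f(t)=f_{s_0}(te_1)$ on $[0,\infty)$, for $f\in\Sigma$. The same span is obtained from $\Sigma\cap\Sigma^{[n]}$, and hence from $\Sigma^{[n]}$. So $\varphi\mapsto n\varphi(\cdot/n)$ maps $E$ onto itself.

For $f\in\Sigma$, the space $E$ then contains $c\,\varphi_f(\cdot/c)$ for every integer power $c$ of $n$. As $c\to0$, these functions tend to zero pointwise by (1), while their derivative at $0$ remains $1$. This is impossible in a finite-dimensional space.

Thus each $\Sigma\cap\Sigma^{[n]}$ with $n\ne1$ is empty or has dimension less than $\dim\Sigma$. By part 1, $\Sigma\setminus\Sigma^\circ$ is a countable union of such sets. It is therefore a null set in the affine hull of $\Sigma$, and $\Sigma^\circ$ is dense. ∎
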